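# The Memory Cost of Acceleration in Reversible Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A reversible network recomputes its activations during backpropagation and stores only the bits that its layers erase. A network that unrolls an optimization algorithm has to converge, so it has to erase some bits. We determine how many. For networks with tied weights that minimize all smooth strongly convex functions of condition number $\kappa$, we prove that depth times memory is at least of order $\kappa$, both being counted per constant factor of accuracy. This holds for any number of state vectors, for nonlinear coordinatewise update rules, and for any fixed number of gradient calls per layer. In particular, an accelerated network must erase a constant amount of information per coordinate and per layer. No such restriction exists on quadratic functions. We then show that the bound is sharp. Giving a Momentum ResNet a second velocity, with a negative momentum, yields a network that is invertible in closed form and attains the whole trade-off, from depth $\kappa$ with constant memory to depth $\sqrt\kappa$ with memory $\sqrt\kappa$.

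## 1. Introduction

**Problem setup.** Sander et al. (2021) make a residual network reversible by giving it a velocity. With tied weights and residual function $f$, their Momentum ResNet iterates

$$v_{n+1}=\gamma v_n+(1-\gamma)f(x_n),\qquad x_{n+1}=x_n+v_{n+1}.\tag{1}$$

Each layer can be undone, so activations need not be kept. In finite precision, however, the multiplication by $\gamma$ destroys $\log_2(1/\gamma)$ bits per coordinate, and these go to a buffer (Maclaurin et al., 2015). Sander et al. observe that the buffer vanishes as $\gamma\to1$. They also show that RevNets (Gomez et al., 2017), which correspond to this limit, have no attracting fixed point and fail at learning to optimize.

These two observations raise a question about all reversible architectures: *how fast can a network converge if each layer may erase only a given amount of information?*

We answer it for the minimization of smooth strongly convex functions with condition number $\kappa$. Suppose that a layer erases at most $\delta$ nats per coordinate, and that the error after $n$ layers decays like $e^{-rn}$. We show that the best rate of a network with tied weights is, up to constant factors,

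$$r\asymp\min\Big\{\delta,\ \sqrt{\delta/\kappa},\ 1/\sqrt\kappa\Big\}.\tag{2}$$

The first term is the volume obstruction behind the failure of RevNets. The last is the classical limit of first-order methods. The middle term is new, and it is the smallest of the three throughout the range $1/\kappa<\delta<1$.

**Contributions.** Our main result is the bound $r\lesssim\sqrt{\delta/\kappa}$ (Theorem 1). It applies to every tied network in the sense of Section 3.1. Its constant is independent of the number of state vectors and polynomial in the number of gradient calls per layer. For one call per layer, the constant is at most $20+o(1)$ (Proposition 2).

We also introduce *Two-Momentum ResNets*,

$$\begin{cases}v_{n+1}=\gamma v_n+\sqrt\gamma\,f(x_n),\\ u_{n+1}=-\beta u_n+(1+\beta)f(x_n),\\ x_{n+1}=x_n+v_{n+1}+u_{n+1},\end{cases}\tag{3}$$

where $\gamma,\beta\in(0,1)$. They are invertible in closed form and attain (2) for every $\delta$ (Theorem 2). The guarantee persists in a fixed-point implementation that is reversible bit for bit (Proposition 3).

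## 2. Background and previous works

**Backpropagation and memory.** Checkpointing reverses $n$ arbitrary steps with $O(\log n)$ stored states and $O(n\log n)$ evaluations (Griewank, 1992). Bennett (1989) gives related trade-offs for reversible computation. Reversible layers aim to avoid such repeated forward passes. Their cost is the information that they discard, a viewpoint that goes back to Landauer (1961).

**Reversible architectures.** Maclaurin et al. (2015) introduced the information buffer in order to differentiate through gradient descent with momentum. MacKay et al. (2018) argue that reversible recurrent networks must be allowed to forget. McCallum et al. (2025) give a reversible fixed-point solver, with the guarantee of a relaxed fixed-point iteration. The closest statement to ours is Proposition 1 of Sander et al. (2021), which concerns the case $\delta=0$.

**Limits of momentum.** When $f$ is a negative gradient, (1) is the heavy-ball method (Polyak, 1964). Lessard et al. (2016) showed that it can cycle. Goujaud et al. (2025) proved that every tuning either cycles on some function or has $r=O(1/\kappa)$. This has since been extended to dimension one (Fotopoulos et al., 2026) and given its optimal constant (Hernanz, 2026). Related discretizations are studied by Bou-Rabee (2026) and Pasechnyuk-Vilensky & Takáč (2026). These results concern particular families of methods. General bounds for stationary methods, such as those of Arjevani et al. (2016) and Ugrinovskii et al. (2023), use quadratic functions, on which the middle term of (2) is absent. We know of no earlier bound of that form.

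**Cycles and absolute stability.** Our proof uses a periodic orbit made of many frequencies. For one gradient call per step, Kharitenko & Scherer (2022) construct such orbits by linear programming duality; see also Zhang et al. (2022). We add a criterion that involves only the measure of a set of frequencies, and that handles several calls. We use convex interpolation as in Taylor et al. (2017). Smoothing and rescaling a cycling example are ideas of Goujaud et al. (2025).

**Several velocities.** Lucas et al. (2019) sum velocities with different momenta, and Gidel et al. (2019) use a negative momentum in games. For $\beta=0$, (3) is an instance of quasi-hyperbolic momentum (Ma & Yarats, 2019), close to the method of Nesterov (2004), and is not invertible. The role of curvature-dependent damping in acceleration is explained by Shi et al. (2022).

**Notations.** We fix $0<\mu<L$ with $\kappa=L/\mu\ge2$. We write $\mathcal F_{\mu,L}(\mathbb R^d)$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $x^*$ for the minimizer of such a function. Norms are Euclidean, and $\varrho(M)$ is the spectral radius of a matrix $M$.

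## 3. Reversible networks with tied weights

### 3.1 Tied networks

**Definition.** A *tied network* with $k$ registers and $q$ gradient calls is given by $C^1$ maps $Y_j:\mathbb R^k\times\mathbb R^{j-1}\to\mathbb R$, for $1\le j\le q$, and $\Psi:\mathbb R^k\times\mathbb R^q\to\mathbb R^k$. These maps may depend on $\mu$ and $L$. In dimension $d$ they are applied to each coordinate separately. Given an objective $F$, one layer maps $z\in(\mathbb R^d)^k$ to $T_F(z)$ through

$$y^j=Y_j(z,g^1,\dots,g^{j-1}),\qquad g^j=\nabla F(y^j),\qquad T_F(z)=\Psi(z,g^1,\dots,g^q).\tag{4}$$

We require that the network can rest at any critical point: there is a $C^1$ curve $\zeta:\mathbb R\to\mathbb R^k$, also applied coordinatewise, such that

$$Y_j(\zeta(x),0)=x\ \text{ for all } j,\qquad\Psi(\zeta(x),0)=\zeta(x).\tag{5}$$

When $f$ is a multiple of $\nabla F$, both (1) and (3) are tied networks with $q=1$. So are Nesterov's method and the usual multistep methods with constant coefficients. Coupling layers built from gradient steps have $q=2$. Weights that repeat with period $p$ are covered by grouping $p$ layers. Learned coordinatewise optimizers (Andrychowicz et al., 2016) are covered when they are $C^1$ and satisfy (5).

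**Convergence rate.** The network *has rate* $r>0$ if for every $d$ there is $R_d>0$ with the following property. For every $F\in\mathcal F_{\mu,L}(\mathbb R^d)$ there is $K_F$ such that

$$\|T_F^n(z)-\zeta(x^*)\|\le K_F\,e^{-rn}\,\|z-\zeta(x^*)\|\quad\text{for all }n\ge0\text{ and }\|z-\zeta(x^*)\|\le R_d.\tag{6}$$

Thus $\mathcal N=1/r$ is the depth spent on each factor $e$ of accuracy.

### 3.2 Memory cost

Linearizing $Y_j$ and $\Psi$ at $(\zeta(0),0)$ gives

$$y=Cz+Dg,\qquad z^+=Az+Bg,\tag{7}$$

with real matrices $A,B,C,D$, where $D\in\mathbb R^{q\times q}$ is strictly lower triangular. For $F=\frac\lambda2\|\cdot\|^2$, the Jacobian of a layer at rest acts on each coordinate by

$$M(\lambda)=A+\lambda B(I-\lambda D)^{-1}C.$$

We define the *dissipation* of the network as

$$\delta=\sup_{\lambda\in[\mu,L]}\ \ln\frac1{|\det M(\lambda)|},$$

which may be infinite. For (1), $\delta=\ln(1/\gamma)$ is the growth of the buffer per layer and per coordinate, in nats. No other way of rounding a layer can do with less.

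**Proposition 1 (Bits erased by a layer).** *Let $F=\frac\lambda2\|\cdot\|^2$ on $\mathbb R^d$. For $h>0$, let $T_h$ map the grid $(h\mathbb Z)^{kd}$ to itself, with $\|T_h-T_F\|\le Kh$ on a fixed neighbourhood of $\zeta(0)$. Then*

$$\liminf_{h\to0}\ \sup_{z}\ \#T_h^{-1}(z)\ \ge\ |\det M(\lambda)|^{-d}.$$

A layer that can always be undone from its output and a stored message therefore needs, at high precision, room for $\delta/\ln2$ bits per coordinate. As Sander et al. do, we charge this amount at every layer. The *memory* spent on each factor $e$ of accuracy is then $\mathcal M=\delta/r$ nats per coordinate.

### 3.3 The role of a negative momentum

**Invertibility.** The layer (3) is undone with one evaluation of $f$:

$$x_n=x_{n+1}-v_{n+1}-u_{n+1},\qquad v_n=\frac{v_{n+1}-\sqrt\gamma f(x_n)}\gamma,\qquad u_n=\frac{(1+\beta)f(x_n)-u_{n+1}}\beta.$$

Like (1), it accepts any residual function and adds no trainable parameter. Its dissipation is $\delta=\ln\frac1{\gamma\beta}$.

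**Damping at constant determinant.** The following picture is not used in the proofs. Nesterov's method damps oscillations more strongly where the curvature is larger. A Momentum ResNet cannot do so, since the product of its two eigenvalues is always $\gamma$. The second velocity adds a third eigenvalue. For $f(x)=-\eta\lambda x$ it lies near $-\beta-\eta\lambda$, so it loses damping as $\lambda$ grows. The determinant being fixed, the other two eigenvalues gain what it loses.

**Table 1. Depth and memory per factor $e$ of accuracy, up to constants.**

| | Closed-form inverse | Depth $\mathcal N$ | Memory $\mathcal M$ |
|---|---|---|---|
| RevNet | yes | no convergence | – |
| Momentum ResNet | yes | $\gtrsim\kappa$ | $\gtrsim1$ |
| Nesterov's method | no | $\sqrt\kappa$ | $\gtrsim\sqrt\kappa$ |
| **Two-Momentum ResNet**, $1\le m\le\sqrt\kappa$ | yes | $\kappa/m$ | $m$ |

## 4. Optimization capabilities

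### 4.1 A limit for all tied networks

**Theorem 1 (Acceleration requires dissipation).** *If a tied network with $k$ registers, $q$ gradient calls and dissipation $\delta$ has rate $r$, then*

$$r\le\min\left\{\frac\delta k,\ \ 5\cdot10^4\,q^5\sqrt{\frac\delta\kappa},\ \ \frac{2.5\,q}{\sqrt\kappa}\right\}.$$

The network is not assumed to have a closed-form inverse. The middle bound cannot be seen on quadratic functions, where Polyak's tuning of (1) has $r\asymp\delta\asymp1/\sqrt\kappa$.

The proof, in Appendix A.2, follows the eigenvalues of $M(\lambda)$ as the curvature $\lambda$ varies. When $\delta$ is small they are close to the unit circle. If they swept a set of frequencies of measure much larger than $\sqrt\delta$, a suitable convex function would excite these frequencies together and trap the network near a cycle. Hence the characteristic polynomial of $M(\lambda)$ depends only weakly on $\lambda$. We extend this fact to complex $\lambda$, and compare with $\lambda=0$, where $1$ is an eigenvalue.

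We have not optimized the constant. For $q=1$, a shorter argument gives a much smaller one.

**Proposition 2 (One gradient call per layer).** *If moreover $q=1$ and $\kappa>4$, then*

$$\tanh\frac r2\le\frac{10\sqrt\delta}{(\kappa^{1/4}-\sqrt2)^2}.$$

*In particular, $r\le(20+o(1))\sqrt{\delta/\kappa}$ as $\kappa\to\infty$, uniformly in $k$ and $\delta$.*

### 4.2 Optimality of Two-Momentum ResNets

**Theorem 2 (Convergence of Two-Momentum ResNets).** *Let $0<\nu\le\frac1{10}$ and $0<\tau\le\min\{\frac\nu2,\frac15\sqrt{\nu/\kappa}\}$. Consider (3) with*

$$\beta=1-\nu,\qquad\gamma=(1-\tau)^2,\qquad f=-\eta\nabla F,\qquad\eta=\frac{2\nu}{25L}.$$

*This network has dissipation $\delta\le2.2\,\nu$ and rate $\tau/2$, with $R_d=\infty$. If $u_0=v_0=0$, then for every $F\in\mathcal F_{\mu,L}(\mathbb R^d)$,*

$$F(x_n)-F(x^*)\le2(1-\tau)^n\big(F(x_0)-F(x^*)\big).$$

The next result accounts for rounding. We assume that multiples of $\nabla F$ are evaluated by a deterministic routine that is accurate to the working precision. We do not count the workspace of this routine.

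**Proposition 3 (Exact reversal in finite precision).** *Let $1\le m\le\sqrt\kappa$ and $0<\varepsilon\le R$. There is a fixed-point implementation of (3), each layer of which is undone exactly with one gradient call, with the following property. For every $F\in\mathcal F_{\mu,L}(\mathbb R^d)$ and every input with $\|x_0\|,\|x^*\|\le R$, it reaches $\|x_n-x^*\|\le\varepsilon$ after*

$$n=O\Big(\frac\kappa m\ln\frac{\kappa R}\varepsilon\Big)\ \text{ layers, using }\ O\Big(m\ln\frac{\kappa R}\varepsilon+\ln d\Big)\ \text{ bits per coordinate},$$

*registers and buffers included.*

### 4.3 The depth–memory trade-off

Let $r_q^\star(\kappa,\delta)$ be the supremum of the rates of tied networks with at most $q$ calls, any number of registers, and dissipation at most $\delta$. Theorem 1, and Theorem 2 with $\nu=\min(\delta,1)/10$, give the following.

**Corollary 1 (The optimal rate).** *For all $\kappa\ge2$, $\delta>0$ and $q\ge1$,*

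$$\frac1{40}\ \le\ \frac{r_q^\star(\kappa,\delta)}{\min\{\delta,\sqrt{\delta/\kappa},1/\sqrt\kappa\}}\ \le\ 5\cdot10^4\,q^5.$$

Since $\mathcal N\mathcal M=\delta/r^2$, for fixed $q$ every tied network satisfies

$$\mathcal N\,\mathcal M\gtrsim\kappa,\qquad\mathcal N\gtrsim\sqrt\kappa,\qquad\mathcal M\ge1.$$

There is no other constraint: for $1\le m\le\sqrt\kappa$, Theorem 2 with $\nu=m^2/(10\kappa)$ gives $\mathcal N\le40\kappa/m$ and $\mathcal M\le9m$.

Two consequences follow. First, memory independent of $\kappa$ forces the depth of plain gradient descent. At accelerated depth, the buffer is proportional to the depth, whatever the architecture. Second, tied reversible layers are polynomially worse than checkpointing on this task. Checkpointing Nesterov's method makes the product of time and memory of order $\sqrt\kappa$, up to logarithms, whereas they need order $\kappa$.

**Remark.** Theorem 1 concerns update rules that are tied or periodic and do not depend on the dimension. Through (6), it asks for convergence from all nearby states, including those with nonzero velocity. It says nothing about aperiodic or random schedules. We do not know the best exponent of $q$, but it is at least $1$ (Appendix B.2).

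## Conclusion

A reversible network that minimizes functions can shrink its buffer only by becoming deeper. For tied weights we have determined this trade-off up to constants: depth times memory is of the order of the condition number. More registers and nonlinear coordinatewise update rules do not improve it. Adding one velocity with a negative momentum to a Momentum ResNet attains it.

# Appendix

Appendix A proves the propositions and theorems. Appendix B treats the Lasso and the dependence on $q$.

## A. Proofs

**Notations.**

- For a function of $\omega\in\mathbb R/2\pi\mathbb Z$, the symbol $\int$ without bounds denotes its mean. The normalized measure of a set $E$ of frequencies is $|E|$.
- $P(\xi,\lambda)=\det(\xi I-M(\lambda))$, for $\xi,\lambda\in\mathbb C$.
- $\lambda_\sigma=\dfrac{\mu+\sigma L}{1+\sigma}$, so that $\sigma=\dfrac{\lambda_\sigma-\mu}{L-\lambda_\sigma}$. Positive $\sigma$ correspond to $\lambda_\sigma\in(\mu,L)$.

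Besides textbook facts, we use two classical results.

- (Rockafellar, 1966.) Suppose that a set of pairs $(p,s)\in\mathbb R^d\times\mathbb R^d$ is cyclically monotone, that is, $\sum_i\langle s_i,p_i-p_{i+1}\rangle\ge0$ along every finite cycle of pairs. Then there is a proper convex function $G$ with $s\in\partial G(p)$ for every pair.
- (Vesentini, 1968.) The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.

### A.1 Bits erased by a layer – Proof of Proposition 1

Let $\mathcal B_R$ be the ball of radius $R$ about the origin of $\mathbb R^{kd}$, and let $J=M(\lambda)\otimes I_d$. The set $\zeta(0)+h\mathcal B_R$ contains at least $\operatorname{vol}\mathcal B_{R-\sqrt{kd}}$ grid points. For fixed $R$ and small $h$, their images under $T_h$ are within $(K+1)h$ of $\zeta(0)+hJ\mathcal B_R$. There are therefore at most $\operatorname{vol}(J\mathcal B_R+\mathcal B_{K+1+\sqrt{kd}})$ images. As $R\to\infty$, the ratio of the two volumes tends to $|\det J|^{-1}=|\det M(\lambda)|^{-d}$. The pigeonhole principle concludes. ∎

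### A.2 Acceleration requires dissipation – Proof of Theorem 1

We fix a tied network with rate $r$ and record three facts.

**(F1)** Differentiating (6) at the fixed point, for $F(y)=\lambda y^2/2$, gives $\|M(\lambda)^n\|\le K_Fe^{-rn}$. Hence $\varrho(M(\lambda))\le e^{-r}$ on $[\mu,L]$. Taking determinants gives $\delta\ge kr$, the first bound of the theorem.

**(F2)** Differentiating (5) gives $A\zeta'(0)=\zeta'(0)$ and $C\zeta'(0)=(1,\dots,1)^\top$. Hence $1$ is an eigenvalue of $M(0)=A$.

**(F3)** Since $\det(I-\lambda D)=1$, the Schur complement formula gives

$$P(\xi,\lambda)=\det\begin{pmatrix}\xi I-A&-B\\-\lambda C&I-\lambda D\end{pmatrix}.$$

Only $q$ rows involve $\lambda$, so $P$ has degree at most $q$ in $\lambda$.

It follows that $\Pi_\omega(\sigma)=(1+\sigma)^qP(e^{i\omega},\lambda_\sigma)$ is a polynomial of degree at most $q$. By (F1) it has no positive root.

#### A.2.1 A convergent network has few resonant frequencies

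For $t>0$, let $\Sigma_t=\{\sigma\in\mathbb C:|\operatorname{Im}\sigma|<t\operatorname{Re}\sigma\}$. Let $E_t$ be the set of $\omega$ such that $\Pi_\omega$ has a root in $\Sigma_t$. This set is open, by Hurwitz's theorem.

**Lemma 1 (Resonant frequencies).** *For every $t>0$, $|E_t|\le4q^2t$.*

*Proof.* Suppose that $|E_t|>4q^2t$. In particular $qt<1/2$. We construct an objective that contradicts (6).

*Step 1: a periodic signal.* Since $E_t$ is open, there is a prime $N$ such that the set $S$ of nonzero frequencies in $E_t\cap\frac{2\pi}N\mathbb Z$ satisfies $\#S\ge4q^2tN$. For $\omega\in S$, choose a root $\sigma(\omega)\in\Sigma_t$ of $\Pi_\omega$ and put $\lambda(\omega)=\lambda_{\sigma(\omega)}$. Choose $\hat z_\omega\in\mathbb C^k\setminus\{0\}$ with $M(\lambda(\omega))\hat z_\omega=e^{i\omega}\hat z_\omega$, and let $\hat y_\omega=(I-\lambda(\omega)D)^{-1}C\hat z_\omega\in\mathbb C^q$.

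We work in $\mathbb C^S\simeq\mathbb R^d$, where $d=2\#S$, with the inner product $\langle a,b\rangle=\operatorname{Re}\sum_\omega\overline{a(\omega)}b(\omega)$. For a probability vector $(w_\omega)_{\omega\in S}$, to be chosen in Step 3, set

$$z_n(\omega)=\sqrt{w_\omega}\,e^{in\omega}\hat z_\omega,\qquad y_n^j(\omega)=\sqrt{w_\omega}\,e^{in\omega}\hat y^j_\omega,\qquad g_n^j(\omega)=\lambda(\omega)\,y_n^j(\omega).$$

These sequences are $N$-periodic, they satisfy (7), and $z_1\ne z_0$. We look for $F\in\mathcal F_{\mu,L}(\mathbb R^d)$ with $\nabla F(y_n^j)=g_n^j$. Put

$$p_n^j=Ly_n^j-g_n^j,\qquad s_n^j=g_n^j-\mu y_n^j,\qquad\text{so that}\qquad s_n^j(\omega)=\sigma(\omega)\,p_n^j(\omega).$$

Choose $\epsilon>0$ such that $\sigma(\omega)-\epsilon\in\Sigma_t$ for all $\omega\in S$. Write $\sigma(\omega)-\epsilon=c_\omega(1+it_\omega)$, with $c_\omega>0$ and $|t_\omega|<t$. We will make the pairs $(p_n^j,\,s_n^j-\epsilon p_n^j)$ cyclically monotone.

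*Step 2: reduction to short loops.* Give the step $(n,j)\to(n',j')$ the cost $\langle s_n^j-\epsilon p_n^j,\ p_n^j-p_{n'}^{j'}\rangle$. This cost depends only on $j$, $j'$ and $n'-n$. Call a path $(n_0,j_0),\dots,(n_J,j_J)$ a *loop* if $j_J=j_0$. We do not require $n_J=n_0$.

If $J>q$, two of $j_0,\dots,j_{J-1}$ coincide. Cutting out the part between them, and translating the rest of the path in $n$, splits the loop into two shorter loops with the same total cost. It is therefore enough that every loop with $J\le q$ has nonnegative cost.

Fix such a loop and a frequency $\omega\in S$. Let $m=n_J-n_0$ and $\chi_m(\omega)=|e^{im\omega}-1|$. Write $a_l=p_{n_l}^{j_l}(\omega)$ and $\mathcal E=\sum_{l<J}|a_{l+1}-a_l|^2$. Since $a_J=e^{im\omega}a_0$, we have $\mathcal E\ge|a_0|^2\chi_m^2/q$.

Let $Z=\sum_{l<J}\bar a_l(a_l-a_{l+1})$. Since $|a_J|=|a_0|$, we have $\operatorname{Re}Z=\mathcal E/2$. Writing $\bar a_l=\bar a_0+(\bar a_l-\bar a_0)$, we also get

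$$|\operatorname{Im}Z|\le|a_0|^2\chi_m+\sum_{l'<l}|a_{l'+1}-a_{l'}|\,|a_{l+1}-a_l|\le|a_0|^2\chi_m+\frac q2\mathcal E.$$

The contribution of $\omega$ to the cost of the loop is thus

$$c_\omega\operatorname{Re}\big[(1-it_\omega)Z\big]\ge c_\omega\Big(\frac{1-qt}2\mathcal E-t|a_0|^2\chi_m\Big)\ge\frac{c_\omega|a_0|^2}{4q}\,\Gamma_m(\omega),\qquad\Gamma_m=\chi_m^2-4qt\,\chi_m.$$

Here $c_\omega|a_0|^2=w_\omega b_{j_0}(\omega)$, where $b_j(\omega)=c_\omega|L-\lambda(\omega)|^2|\hat y_\omega^j|^2\ge0$. It remains to find $w$ such that

$$\sum_{\omega\in S}w_\omega\,b_j(\omega)\,\Gamma_m(\omega)\ge0\qquad\text{for all }1\le j\le q\text{ and }m\in\mathbb Z/N\mathbb Z.\tag{8}$$

*Step 3: choice of the weights.* We first show that

$$\sum_{\omega\in S'}\Gamma_m(\omega)\ge0\qquad\text{for all }m\text{ and all }S'\subset S\text{ with }\#S'\ge4qtN.\tag{9}$$

This is clear for $m=0$. Otherwise, as $N$ is prime, the numbers $e^{im\omega}$ for $\omega\in S'$ are distinct $N$-th roots of unity other than $1$. We have $|e^{2\pi il/N}-1|\ge4\min(l,N-l)/N$ for $0<l<N$. So the $l$-th smallest value of $\chi_m$ on $S'$ is at least $2l/N$. The average $\bar\chi$ of $\chi_m$ on $S'$ therefore satisfies $\bar\chi\ge\#S'/N\ge4qt$. The average of $\chi_m^2$ is at least $\bar\chi^2\ge4qt\bar\chi$, which proves (9).

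Suppose that no probability vector satisfies (8). By the minimax theorem for matrix games, there are $\theta_{j,m}\ge0$ such that, with $H_j=\sum_m\theta_{j,m}\Gamma_m$,

$$\sum_{j=1}^qb_j(\omega)H_j(\omega)<0\qquad\text{for all }\omega\in S.$$

At each $\omega\in S$, some $H_j$ is then negative. So one $H_j$ is negative on a set $S'$ with $\#S'\ge\#S/q\ge4qtN$. This contradicts (9). We fix $w$ satisfying (8).

*Step 4: the objective.* Apply Rockafellar's theorem, and add $\frac\epsilon2\|\cdot\|^2$ to the resulting function. This gives a strictly convex $G_1$ with $s_n^j\in\partial G_1(p_n^j)$. Let

$$G(p)=\max_{n,j}\ \big\{G_1(p_n^j)+\langle s_n^j,\,p-p_n^j\rangle\big\}.$$

Since $G_1$ is strictly convex and $p_n^j$ determines $s_n^j$, the function $G$ is affine with gradient $s_n^j$ near $p_n^j$.

Its Moreau envelope $u\mapsto\min_p\{G(p)+\frac12\|u-p\|^2\}$ is convex and has a $1$-Lipschitz gradient. For $u$ near $p_n^j+s_n^j=(L-\mu)y_n^j$, the minimum is attained at $p=u-s_n^j$, so this gradient equals $s_n^j$. These properties survive convolution with a mollifier of small support. Call the resulting function $\tilde G$, and set

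$$F(y)=\frac\mu2\|y\|^2+\frac1{L-\mu}\tilde G\big((L-\mu)y\big).$$

Then $F\in\mathcal F_{\mu,L}(\mathbb R^d)$ is $C^\infty$, and $\nabla F(y)=g_n^j+\mu(y-y_n^j)$ near $y_n^j$.

*Step 5: the network does not converge.* Let $\hat T$ be the layer of the linear network (7) with objective $F$. It has the periodic orbit $(z_n)$. Near each $z_n$ it is affine, with linear part $M(\mu)\otimes I_d$. By (F1), there is a multiple $N'$ of $N$ with $\|M(\mu)^{N'}\|<1$. A small closed ball $\mathcal B$ centred at $z_0$ then satisfies

$$\hat T^{N'}(\mathcal B)\subset\operatorname{int}\mathcal B,\qquad\hat T(\mathcal B)\cap\mathcal B=\emptyset.\tag{10}$$

For $\alpha>0$, the function $F_\alpha=\alpha^2F(\cdot/\alpha)$ is in $\mathcal F_{\mu,L}(\mathbb R^d)$ and has minimizer $\alpha x^*$. Define

$$T_\alpha(z)=\alpha^{-1}\big[T_{F_\alpha}(\zeta(0)+\alpha z)-\zeta(0)\big].$$

The maps $Y_j$ and $\Psi$ are differentiable, and $\alpha^{-1}\nabla F_\alpha(y)=\nabla F(y/\alpha)$. Induction on $j$ in (4) thus shows that $T_\alpha\to\hat T$ locally uniformly as $\alpha\to0$. Hence $T_\alpha$ also satisfies (10) for small $\alpha$.

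The orbit of $z_0$ under $T_\alpha$ then visits each of the disjoint compact sets $\mathcal B$ and $T_\alpha(\mathcal B)$ infinitely often. So the orbit of $\zeta(0)+\alpha z_0$ under $T_{F_\alpha}$ does not converge. For small $\alpha$, this initial state is within $R_d$ of $\zeta(\alpha x^*)$, which contradicts (6). ∎

#### A.2.2 The characteristic polynomial depends weakly on the curvature

Assume that $\delta<\infty$. For $\lambda\in[\mu,L]$, let $\xi_1,\dots,\xi_k$ be the eigenvalues of $M(\lambda)$, which lie in the open unit disc. Consider the Blaschke product

$$\Theta_\lambda(\omega)=\prod_{l=1}^k\frac{e^{i\omega}-\xi_l}{1-\bar\xi_le^{i\omega}}=e^{-ik\omega}\,\frac{P(e^{i\omega},\lambda)}{\overline{P(e^{i\omega},\lambda)}}.$$

By the mean value property, $\int\Theta_\lambda^n=\big((-1)^k\det M(\lambda)\big)^n$ for $n\ge0$. The real number $(-1)^k\det M(\lambda)$ does not vanish on $[\mu,L]$, so it has a constant sign $\varsigma$. Thus

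$$|\Theta_\lambda|=1,\qquad\int(\varsigma\Theta_\lambda)^n=|\det M(\lambda)|^n,\qquad|\det M(\lambda)|\ge e^{-\delta}.\tag{11}$$

For $\sigma>0$, define

$$\ell_\sigma(\omega)=\sum_{n\ge1}\frac{\operatorname{tr}M(\lambda_1)^n-\operatorname{tr}M(\lambda_\sigma)^n}n\,e^{-in\omega},\qquad\text{so that}\qquad e^{\ell_\sigma(\omega)}=\frac{P(e^{i\omega},\lambda_\sigma)}{P(e^{i\omega},\lambda_1)}.$$

Here $\lambda_1=(\mu+L)/2$. By (F1), the series converges uniformly in $(\sigma,\omega)$. It contains only negative frequencies, so $\int\ell_\sigma=\int\ell_\sigma^2=0$.

**Lemma 2 (Real curvatures).** *If $\delta\le1$, then $\int|\ell_\sigma|^2\le90\,(1+|\ln\sigma|)\,q^3\sqrt\delta$ for all $\sigma>0$.*

*Proof.* Let $a_\sigma=\operatorname{Im}\ell_\sigma$. Since $\int\ell_\sigma^2=0$, we have $\int|\ell_\sigma|^2=2\int a_\sigma^2$.

By (11), $\int|\varsigma\Theta_\lambda-1|^2=2-2|\det M(\lambda)|\le2\delta$. Since $2|\sin a_\sigma|=|\Theta_{\lambda_\sigma}-\Theta_{\lambda_1}|$, the triangle inequality gives

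$$\int\sin^2a_\sigma\le2\delta\qquad\text{for all }\sigma>0.\tag{12}$$

So $a_\sigma$ is usually close to a multiple of $\pi$. We use Lemma 1 to show that this multiple is usually zero.

The number $a_\sigma(\omega)$ is the continuous increment of $\arg\Pi_\omega$ along the segment from $1$ to $\sigma$. Each root of $\Pi_\omega$ contributes less than $\pi$ in absolute value, so $|a_\sigma|\le q\pi$.

Let $t=\sqrt\delta/q\le1$ and $\omega\notin E_t$. A nonzero root of $\Pi_\omega$ has the form $Re^{i\psi}$ with $t/2\le\arctan t\le|\psi|\le\pi$. Its contribution to $|\sigma\,\partial_\sigma a_\sigma|$ is at most

$$\frac{\sigma R|\sin\psi|}{|\sigma-Re^{i\psi}|^2}\le\frac{|\sin\psi|}{2(1-\cos\psi)}\le\frac1{|\psi|}\le\frac2t.$$

A root at zero contributes nothing. Hence $|\sigma\,\partial_\sigma a_\sigma|\le2q/t$. Since $a_1=0$, it follows that

$$\int_0^{|a_\sigma(\omega)|}\sin^2\theta\,d\theta\le\frac{2q}t\,I(\omega),\qquad I(\omega)=\Big|\int_1^\sigma\sin^2a_{\sigma'}(\omega)\,\frac{d\sigma'}{\sigma'}\Big|.$$

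If $|a_\sigma|\ge\pi/2$, the left side is at least $|a_\sigma|/2-1/4\ge|a_\sigma|/3$. In that case $a_\sigma^2\le q\pi|a_\sigma|\le6\pi q^2I/t$. If $|a_\sigma|\le\pi/2$, then $a_\sigma^2\le\frac{\pi^2}4\sin^2a_\sigma$.

By (12) and Fubini's theorem, $\int I\le2\delta|\ln\sigma|$. Using Lemma 1 for the frequencies in $E_t$, we obtain

$$\int a_\sigma^2\le(q\pi)^2\cdot4q^2t+\frac{\pi^2}2\delta+\frac{12\pi q^2\delta}t|\ln\sigma|\le45\,(1+|\ln\sigma|)\,q^3\sqrt\delta.\qquad∎$$

#### A.2.3 Extension to complex curvatures

For $\phi\in\mathbb C$, set

$$\Lambda(\phi)=\frac{L+\mu}2-\frac{L-\mu}2\cos\phi,\qquad U(\phi)=\ln\varrho\big(M(\Lambda(\phi))\big).$$

For $\phi\in(0,\pi)$, we have $\Lambda(\phi)=\lambda_\sigma$ with $\sigma=\tan^2(\phi/2)$.

**Lemma 3 (Complex curvatures).** *If $\delta\le1$ and $|\operatorname{Im}\phi|\le1/q$, then $U(\phi)\le10^4q^4\sqrt\delta$.*

*Proof.* Let $\phi_j=\frac{(2j+1)\pi}{2q+2}$ and $\sigma_j=\tan^2(\phi_j/2)$, for $0\le j\le q$. By (F3), $P(e^{i\omega},\Lambda(\phi))$ is a cosine polynomial in $\phi$ of degree at most $q$. Interpolation at the Chebyshev nodes gives

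$$\frac{P(e^{i\omega},\Lambda(\phi))}{P(e^{i\omega},\lambda_1)}=\sum_{j=0}^qc_j\,e^{\ell_{\sigma_j}(\omega)},\qquad c_j=\frac1{q+1}\Big(1+2\sum_{m=1}^q\cos m\phi_j\,\cos m\phi\Big).\tag{13}$$

By the discrete orthogonality of the cosines, $\sum_jc_j=1$ and

$$\sum_j|c_j|^2=\frac1{q+1}\Big(1+2\sum_{m=1}^q|\cos m\phi|^2\Big)\le2\cosh^2(1)<5.$$

We claim that for every $b\in\mathbb C^{q+1}$,

$$\ln\Big|\sum_jc_je^{b_j}\Big|\le\operatorname{Re}\sum_jc_jb_j+13\|b\|^2.\tag{14}$$

Write $\sum_jc_je^{b_j}=1+X$, where $X=\sum_jc_j(e^{b_j}-1)$.

- If $\|b\|\le1$, then $|X|\le2\sqrt5\|b\|$ and $|X-\sum_jc_jb_j|\le\sqrt5\|b\|^2$. The claim follows from $\ln|1+X|\le\operatorname{Re}X+|X|^2/2$.
- If $\|b\|\ge1$, then $|X|\le\sqrt5\|b\|e^{\|b\|}$, so $\ln|1+X|\le(1+\sqrt5)\|b\|$. The claim follows from $|\sum_jc_jb_j|\le\sqrt5\|b\|$.

By Jensen's formula, for every complex $\lambda$, the mean of $\ln|P(e^{i\omega},\lambda)|$ is the sum of $\max(0,\ln|\xi|)$ over the eigenvalues $\xi$ of $M(\lambda)$. This mean is at least $\ln\varrho(M(\lambda))$, and it vanishes at $\lambda_1$.

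We apply (14) to (13) and average over $\omega$. The linear term disappears, because $\int\ell_{\sigma_j}=0$. Lemma 2 gives

$$U(\phi)\le13\sum_j\int|\ell_{\sigma_j}|^2\le1170\,q^3\sqrt\delta\,\sum_j\big(1+|\ln\sigma_j|\big).$$

The function $2|\ln\tan(\phi/2)|$ is convex on $(0,\pi)$, and its mean is $2.33\ldots<3$. The $\phi_j$ are the midpoints of $q+1$ equal subintervals. By convexity, the last sum is at most $4(q+1)\le8q$. ∎

#### A.2.4 End of the proof

The function $U$ is $2\pi$-periodic, and subharmonic by Vesentini's theorem. By (F1), $U\le-r$ on the real axis. Let

$$\phi_*=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac{2.5}{\sqrt\kappa},$$

where we used $\kappa\ge2$. Then $\Lambda(i\phi_*)=0$, so $U(i\phi_*)\ge0$ by (F2). For $y>\phi_*$, the maximum principle on the strip $0\le\operatorname{Im}\phi\le y$ gives

$$0\le-r\Big(1-\frac{\phi_*}y\Big)+\frac{\phi_*}y\,\max_{\operatorname{Im}\phi=y}U(\phi).\tag{15}$$

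The polynomial $P$ is monic in $\xi$, and its coefficients are $O((1+|\lambda|)^q)$ by (F3). So the maximum in (15) is at most $qy+O(1)$. Letting $y\to\infty$ gives $r\le q\phi_*$. This is the third bound of the theorem, and it implies the second one when $\delta>1$.

Now let $\delta\le1$. If $q\phi_*>1/2$, then (F1) gives $r\le\delta\le2q\phi_*\sqrt\delta$, which is enough. Otherwise we take $y=1/q$ in (15). Lemma 3 gives

$$r\le2q\phi_*\cdot10^4q^4\sqrt\delta\le5\cdot10^4\,q^5\sqrt{\delta/\kappa}.\qquad∎$$

### A.3 One gradient call per layer – Proof of Proposition 2

Here $P$ is affine in $\lambda$. Let $Q(\xi)=P(\xi,L)/P(\xi,\mu)$. Then $Q(\infty)=1$, and $Q(1)=\kappa$ by (F2). Moreover,

$$(1+\sigma)P(\xi,\lambda_\sigma)=P(\xi,\mu)\,\big(1+\sigma Q(\xi)\big).$$

By (F1), $Q$ is therefore holomorphic and omits $(-\infty,0]$ on $|\xi|>e^{-r}$. Let $a(\omega)=\arg Q(e^{i\omega})\in(-\pi,\pi)$. We first show that

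$$\int\big(1-\cos(a/2)\big)\le\epsilon,\qquad\text{where }\epsilon=\min(1,5\sqrt\delta).\tag{16}$$

We may assume $\delta<1/25$. Put $\psi=\sqrt\delta/2$. The set $\{|a|>\pi-\psi\}$ equals $E_{\tan\psi}$, so its measure is at most $4\tan\psi$ by Lemma 1.

Next, write $\varsigma\Theta_\lambda=e^{2i\alpha_\lambda}$ with $|\alpha_\lambda|\le\pi/2$. The moments (11) show that the law of $\varsigma\Theta_\lambda$ is the Poisson kernel at the point $x=|\det M(\lambda)|$. Equivalently, $\tan\alpha_\lambda$ has a Cauchy law of scale $\frac{1-x}{1+x}\le\frac\delta2$. Hence $\{|\alpha_\lambda|\ge\psi/2\}$ has measure at most $2\delta/(\pi\psi)$. As $a\equiv\alpha_L-\alpha_\mu$ modulo $\pi$, the set $\{\psi\le|a|\le\pi-\psi\}$ has measure at most $4\delta/(\pi\psi)$.

The left side of (16) is thus at most $4\tan\psi+4\delta/(\pi\psi)+\psi^2/8\le5\sqrt\delta$.

Now consider

$$H(w)=\tfrac12\operatorname{Re}\big[Q(1/w)^{1/2}+Q(1/w)^{-1/2}\big].$$

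This function is positive and harmonic on $|w|<e^r$. It satisfies $H(0)=1$, $H(1)\ge\sqrt\kappa/2$ and $H(e^{-i\omega})\ge\cos(a(\omega)/2)$. On the unit circle, (16) therefore gives $\int(H-1)_+=\int(1-H)_+\le\epsilon$.

For $y>0$, put $X=\tanh(r/2)$ and $Y=\tanh(y/2)$. The Poisson formula in the unit disc gives $H(e^{-y})\le1+\epsilon/Y$. Harnack's inequality in the disc of radius $e^r$ gives

$$H(1)\le H(e^{-y})\,\frac{\tanh((r+y)/2)}{\tanh(r/2)}\le\Big(1+\frac\epsilon Y\Big)\frac{X+Y}X.$$

Choosing $Y=\sqrt{\epsilon X}<1$ yields $\sqrt\kappa/2\le(1+\sqrt{\epsilon/X})^2$, which rearranges to the stated inequality. The asymptotic form follows because $r\le2.5/\sqrt\kappa$. ∎

### A.4 Convergence of Two-Momentum ResNets – Proof of Theorem 2

Let $\rho=1-\tau=\sqrt\gamma$. We have $\beta\ge0.9$ and $\rho\ge0.95$, so $\delta=-\ln\beta-2\ln\rho\le\nu/0.9+\nu/0.95\le2.2\nu$. We also have $\tau^2\le\eta\mu/2$.

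We may assume that $x^*=0$ and $F(0)=0$. For an arbitrary initial state, set $x_{-1}=x_0-v_0-u_0$. Write $F_n=F(x_n)$, $g_n=\nabla F(x_n)$ and $\Delta_n=g_n-g_{n-1}$. We use the standard inequalities $\|g_n\|^2\le2LF_n$ and

$$\langle g_n,x_n\rangle\ge F_n+\frac\mu2\|x_n\|^2,\qquad\langle g_n,x_n-x_{n-1}\rangle\ge F_n-F_{n-1}+\frac{\|\Delta_n\|^2}{2L}.\tag{17}$$

*Step 1: the positive momentum.* Let

$$\tilde x_n=x_n-\frac\beta{1+\beta}u_n,\qquad w_n=\tau\tilde x_n+\rho v_n.$$

From (3), $\tilde x_{n+1}=\tilde x_n+v_{n+1}-\eta g_n$. Hence $w_{n+1}=m_n-\eta g_n$, where $m_n=\tau\tilde x_n+\gamma v_n$. This vector has the two expressions

$$m_n=\rho\,w_n+\tau\,(\tau\tilde x_n)=\tau x_n+\gamma(x_n-x_{n-1})-\vartheta u_n,\qquad\vartheta=\gamma+\frac{\tau\beta}{1+\beta}\in[0.9,1].$$

By the first expression, convexity, and $\|\tilde x_n\|^2\le2\|x_n\|^2+\frac12\|u_n\|^2$,

$$\frac{\|m_n\|^2}{2\eta}\le\rho\frac{\|w_n\|^2}{2\eta}+\frac{\tau\mu}2\|x_n\|^2+\frac{\tau^3}{4\eta}\|u_n\|^2.$$

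Let $W_n=\frac1{2\eta}\|w_n\|^2+(\tau+\gamma)F_{n-1}$. We expand $\|m_n-\eta g_n\|^2$, and bound $\langle g_n,m_n\rangle$ using the second expression and (17). Since $\tau+\gamma=\rho+\tau^2$, we have $\gamma\le\rho(\tau+\gamma)$, and we obtain

$$W_{n+1}\le\rho W_n+\frac{\tau^3}{4\eta}\|u_n\|^2+\vartheta\langle g_n,u_n\rangle+\frac\eta2\|g_n\|^2-\frac{0.45}L\|\Delta_n\|^2.\tag{18}$$

*Step 2: the cross term.* Squaring the update of $u$ gives

$$\vartheta\langle g_n,u_n\rangle=\frac c\eta\big(\|u_{n+1}\|^2-\beta^2\|u_n\|^2\big)-\frac{\vartheta(1+\beta)}{2\beta}\,\eta\|g_n\|^2,\qquad c=\frac\vartheta{2\beta(1+\beta)}\le0.3.$$

Let $W_n'=W_n-\frac c\eta\|u_n\|^2$. We have $\frac{\vartheta(1+\beta)}{2\beta}\ge0.9$ and $c(\rho-\beta^2)+\tau^3/4\le\nu$. So (18) becomes

$$W_{n+1}'\le\rho W_n'+\frac\nu\eta\|u_n\|^2-0.4\,\eta\|g_n\|^2-\frac{0.45}L\|\Delta_n\|^2.$$

Put $b_n=u_n+\eta g_n$. Since $\|u_n\|^2\le2\|b_n\|^2+2\eta^2\|g_n\|^2$ and $2\nu\le0.4$,

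$$W_{n+1}'\le\rho W_n'+\frac{2\nu}\eta\|b_n\|^2-\frac{0.45}L\|\Delta_n\|^2.\tag{19}$$

*Step 3: the negative momentum.* Let $e_n=u_n+\eta g_{n-1}$. Then $e_{n+1}=-\beta b_n$ and $b_n=e_n+\eta\Delta_n$. As $\beta+\nu=1$, convexity gives $\|b_n\|^2\le\|e_n\|^2/\beta+\eta^2\|\Delta_n\|^2/\nu$. Moreover $5\beta^2+2\nu\le5\beta\rho$, because $5\beta(\nu-\tau)\ge2.25\nu$. Therefore

$$\frac5\eta\|e_{n+1}\|^2+\frac{2\nu}\eta\|b_n\|^2\le\frac{5\beta\rho}\eta\|b_n\|^2\le\rho\,\frac5\eta\|e_n\|^2+\frac{0.4}L\|\Delta_n\|^2.$$

Adding this to (19), we find that

$$V_n=W_n'+\frac5\eta\|e_n\|^2\qquad\text{satisfies}\qquad V_{n+1}\le\rho V_n.\tag{20}$$

*Step 4: coercivity.* We have $\|u_n\|^2\le2\|e_n\|^2+4\eta^2LF_{n-1}$, as well as $10\eta L\le0.08$ and $\tau+\gamma\ge0.95$. Hence

$$V_n\ge\frac{\|w_n\|^2}{2\eta}+0.8\,F_{n-1}+\frac2\eta\|u_n\|^2.\tag{21}$$

The vectors $w_n$, $x_{n-1}$ and $u_n$ determine the state linearly, through

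$$v_n=w_n-\tau x_{n-1}-\frac\tau{1+\beta}u_n,\qquad x_n=x_{n-1}+v_n+u_n.$$

So $V_n$ lies between two positive multiples of $\|(x_n,v_n,u_n)\|^2$. Then (20) gives (6) with $r=\tau/2$ and $R_d=\infty$.

Finally, if $u_0=v_0=0$, then $V_0\le\frac\mu4\|x_0\|^2+F_0+5\eta\|g_0\|^2\le1.6F_0$. By (20) and (21), $F_n\le V_{n+1}/0.8\le2\rho^nF_0$. ∎

### A.5 Exact reversal in finite precision – Proof of Proposition 3

The iteration depends only on $F/L$, so we take $L=1$. Choose $1/\nu=\lceil10\kappa/m^2\rceil$ and $1/\tau=\lceil40\kappa/m\rceil$. These values satisfy the hypotheses of Theorem 2. They make $\beta$ and $\gamma$ rational, with denominators $O(\kappa^2)$.

*Implementation.* Registers hold integer multiples of a step $h$. We round the input to this grid and start from $u_0=v_0=0$. To multiply an integer $c$ by a fraction $a/b<1$, we use the algorithm of Maclaurin et al. (2015), with a buffer $i\in\mathbb N$:

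$$i'=bi+(c\bmod b),\qquad(c,i)\longmapsto\big(a\lfloor c/b\rfloor+(i'\bmod a),\ \lfloor i'/a\rfloor\big).$$

This is a bijection of $\mathbb Z\times\mathbb N$, inverted by exchanging $a$ and $b$. Its output differs from $ac/b$ by at most $a$. It multiplies $i+b$ by at most $b/a$. Starting from zero, the two buffers of a coordinate therefore hold at most $n\delta/\ln2+O(\ln\kappa)$ bits after $n$ layers.

The other operations are a change of sign and additions of integers. These include the rounded multiples of $\nabla F(x_n)$, which are recomputed once $x_n=x_{n+1}-v_{n+1}-u_{n+1}$ is known. So every layer is undone exactly.

*Accuracy.* Let $K$ denote quantities bounded by a fixed polynomial in $\kappa$, which may change from line to line. The quantity in (20) is a function $V$ of the state $z=(x-x^*,v,u)$. By its definition and (21),

$$\|z\|^2/K\le V(z)\le K\|z\|^2,\qquad|V(z)-V(z')|\le K\,(\|z\|+\|z'\|)\,\|z-z'\|.$$

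Hence $\sqrt V$ is $K$-Lipschitz. A rounded layer differs from an exact one by at most $K\sqrt d\,h$. Since (20) holds from every state,

$$\sqrt{V(z_{n+1})}\le\sqrt\rho\,\sqrt{V(z_n)}+K\sqrt d\,h,\qquad\text{and so}\qquad\|z_n\|\le K\big(\rho^{n/2}R+\sqrt d\,h\big).$$

Taking $h=\varepsilon/(2K\sqrt d)$ and $n=O(\tau^{-1}\ln(\kappa R/\varepsilon))$ gives $\|z_n\|\le\varepsilon$. The registers stay bounded by $KR$, so they need $O(\ln(\kappa dR/\varepsilon))$ bits per coordinate. Finally, $n\delta=O(m\ln(\kappa R/\varepsilon))$. ∎

## B. Additional theoretical results

### B.1 The Lasso

Sander et al. (2021) unroll the ISTA algorithm for the cost $\frac12\|y-Xx\|^2+\alpha\|x\|_1$. Theorem 2 covers this residual function when the dictionary $X$ is injective, through the forward–backward envelope of Patrinos et al. (2014).

Let $s=1/(2\|X\|^2)$ and $W=I-sX^\top X$. Soft-thresholding at level $s\alpha$ is the gradient of a convex function $\varphi$, and it is $1$-Lipschitz. The ISTA residual is $f_0(x)=\nabla\varphi(Wx+sX^\top y)-x$. In the variable $\xi=W^{1/2}x$,

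$$W^{1/2}f_0(x)=-\nabla F(\xi),\qquad F(\xi)=\tfrac12\|\xi\|^2-\varphi\big(W^{1/2}\xi+sX^\top y\big).$$

This function belongs to $\mathcal F_{\mu,1}$ with $\mu=1-\|W\|$. Since (3) commutes with linear changes of variable, Theorem 2 applies to $f=\eta f_0$, with $\kappa$ equal to twice the condition number of $X^\top X$.

### B.2 The constant in Theorem 1 must grow with $q$

Let $\Phi(x)$ be the output of Nesterov's method started at $x$. With $q\asymp\sqrt\kappa\ln\kappa$ steps, it satisfies $\|\Phi(x)-x^*\|\le\frac13\|x-x^*\|$ (Nesterov, 2004). Consider the invertible tied network

$$(x,x')\longmapsto\big(\tfrac14x'+\tfrac34\Phi(x),\ x\big).$$

Its dissipation is $\ln4$. The errors $\varepsilon_n=\|x_n-x^*\|$ satisfy $\varepsilon_{n+1}\le(\varepsilon_n+\varepsilon_{n-1})/4$, so it has rate $\ln(3/2)$. For this network, $r/\sqrt{\delta/\kappa}$ is of order $q/\ln q$. The factor $q^5$ in Theorem 1 therefore cannot be replaced by $q^a$ for any $a<1$.
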